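# A short proof of the convergence rate in wavelet kernel penalized regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the rate theorem of Amato, Antoniadis and Pensky for wavelet regression with a blockwise penalty and arbitrary design points. We give a proof without entropy, chaining or peeling. The error is controlled by the distance from the noise vector to a polyhedron, and a Brownian motion that sticks to the faces of the polyhedron bounds this distance in a few lines. The theorem as printed follows for all admissible parameters. In the stronger normalization that its authors evidently intended, it is false for some parameters. We prove that version under explicit conditions on the block lengths, and show that for blocks of equal length these conditions are necessary.

**Key words:** Block penalty, wavelets, irregular design, Besov balls, Brownian motion.

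## 1 Introduction

Suppose that we observe $y_i=f_0(x_i)+\epsilon_i$, $i=1,\dots,n$, at arbitrary fixed points $x_i\in[0,1)$, with independent $N(0,\sigma^2)$ errors. Amato, Antoniadis and Pensky (2006), hereafter AAP, estimate $f_0$ by least squares penalized with a weighted sum of norms of blocks of wavelet coefficients. Their main result, Theorem 3.2, gives a rate of convergence at the design points with no logarithmic factor. We follow the text and numbering of their technical report.

Their argument, like that of Lin and Zhang (2003) for the COSSO, combines two substantial results. One is a sharp entropy bound for a smoothness class (Birman and Solomjak (1967), Birgé and Massart (2000)). The other is Theorem 10.2 of van de Geer (2000), which rests on chaining and peeling. The more elementary arguments known to us for related estimators lose a logarithm. This is so for the direct method of van de Geer (2007), the projection method of Dalalyan, Hebiri and Lederer (2017) and Ortelli and van de Geer (2021), and the Lasso analysis of univariate wavelet regression by Haris, Simon and Shojaie (2018).

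Our proof is closest to the projection method. That method removes from the noise its component along a fixed set of regressors, and treats the other regressors by a union bound, which produces the logarithm. We generate the noise by a Brownian motion and project out a regressor only once its correlation with the remaining noise reaches a threshold. The cost is the expected number of regressors projected out. This process is the Edge-Walk that Lovett and Meka (2015) introduced in discrepancy theory, and the idea of counting its tight constraints is also theirs. The link between penalized least squares and the distance of the noise from a dual ball is well known; see Oymak and Hassibi (2016) and Bellec and Tsybakov (2016). Our contribution is to combine these ideas and to determine when the rates of AAP hold.

Section 2 fixes the notation. Section 3 states the results, including the correction that the theorem requires, and Section 4 discusses them. All proofs are in the Appendix.

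## 2 Wavelet expansions and block penalties

We identify a function with the vector of its values at the design points when convenient. We write $|\cdot|$ for the Euclidean norm, $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n=|u|/\sqrt n$. Constants $C$ do not depend on $n$ or on the design.

### 2.1 Wavelet expansions

Let $\psi$ be a continuous, compactly supported orthonormal wavelet. Its periodized versions $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, form with the constant $1$ an orthonormal basis of $L_2([0,1))$. With $A=\sup_x\sum_{k\in\mathbb Z}|\psi(x-k)|$ we have, for every design,

$$
\sum_k|\psi_{jk}(x)|\le A2^{j/2},\qquad\text{and hence}\qquad \sum_k\|\psi_{jk}\|_n^2\le A^22^j. \tag{1}
$$

Denote by $\beta_j=(\beta_{jk})_k$ the coefficients of $f$ at level $j$. For $1\le p,q\le\infty$ and $s\ge1/p+1/2$, the Besov ball $\mathcal B$ consists of the functions satisfying

$$
\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge0}\Big\|_{\ell_q}\le1 .
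$$

This is condition (19) of AAP. It gives $|\beta_{jk}|\le2^{-j}$, so the wavelet series converges uniformly, and we identify $f$ with its sum.

Let $J=\lfloor\log_2n\rfloor$, let $\mathcal H_J$ be the span of $1$ and the $\psi_{jk}$ with $j\le J$, and let $f_J\in\mathcal H_J$ be the truncated series of $f_0\in\mathcal B$. By (1),

$$
\|f_J-f_0\|_n\le A\sum_{j>J}2^{-j/2}\le Cn^{-1/2}. \tag{2}
$$

### 2.2 Block penalties

Partition the indices at level $j$ into blocks $T_{jm}$, $m=1,\dots,M_j$, the longest of which has $L_j$ elements. The partition may depend on $n$. With $\Gamma_j=2^{\mu j}$, the sum of blockwise reproducing kernel norms used by AAP is

$$
R_J(f)=\sum_{j=0}^J\sqrt{\Gamma_j}\sum_m\Big(\sum_{k\in T_{jm}}\beta_{jk}^2\Big)^{1/2}.
$$

It is a seminorm, and the Cauchy–Schwarz inequality gives

$$
R_J(f)\ge\sum_{j=0}^Jw_j\sum_k|\beta_{jk}|,\qquad w_j=\sqrt{\Gamma_j/L_j}. \tag{3}
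$$

## 3 Penalized estimation at arbitrary design points

For $\lambda>0$, the estimator $\hat f$ is any minimizer over $\mathcal H_J$ of

$$
\|y-f\|_n^2+\lambda^2R_J(f). \tag{4}
$$

A minimizer exists, since (4) is continuous and coercive on a finite-dimensional space.

### 3.1 Asymptotic properties

The loss printed in Theorem 3.2 of AAP is $1/n$ times a norm that is Euclidean in their Section 3 and normalized in their Appendix. The larger of these two readings is $n^{-1}|\hat f-f_0|$. Their proof and their claim of minimaxity, however, concern the still larger loss $\|\hat f-f_0\|_n$. We treat both.

**Theorem 3.1** *Let $1\le p,q\le\infty$, $1<\mu<2(s-1/p)$ and $\rho=2/(2s+1)$. Fix $f_0\in\mathcal B$. Let the design be arbitrary, and let $\lambda=\lambda_n>0$ be possibly data dependent. Consider two cases:*

*(i) $f_0$ is not constant, $\lambda_n^{-1}=O_P(n^{(2-\rho)/4})R_J^{(1-\rho)/2}(f_0)$, and $r_n=\lambda_nR_J^{1/2}(f_0)$;*

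*(ii) $f_0$ is constant, and $r_n=\max\{(n\lambda_n)^{-2/3},n^{-1/2}\}$.*

*Then the following hold.*

*(a) In both cases, $n^{-1}|\hat f-f_0|=O_P(r_n)$.*

*(b) The stronger bound*

$$
\|\hat f-f_0\|_n=O_P(r_n) \tag{5}
$$

*holds in case (i) if*

$$
\max_{j\le J}L_j=O\big(n^{(\mu+1-2s)/(2s+1)}\big), \tag{6}
$$

*and in case (ii) if*

$$
\max_{j\le J}L_j2^{(3-\mu)j}=O(1). \tag{7}
$$

*(c) In case (i), the bound (5) holds without (6) if $\hat f\in\mathcal B$, or if (4) is minimized over $\mathcal H_J\cap\mathcal B$.*

The assumption $s\ge\max(1/q-1/2,\,1/p+1/2)$ of AAP follows from the condition on $\mu$. Part (a) is thus their statement as printed, which the extra factor $n^{-1/2}$ makes easy. The substance lies in (b). Part (c) covers every admissible parameter under the side condition on $\hat f$ that AAP impose explicitly in their Theorem 3.3.

For blocks of bounded length, (6) and (7) read $\mu\ge2s-1$ and $\mu\ge3$. For blocks of length about $(\log n)^{1+\delta}$, they read $\mu>2s-1$ and $\mu\ge4$. Neither condition appears in AAP, but the next result shows that they cannot be removed.

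**Theorem 3.2** *Let the parameters be as in Theorem 3.1, let $n$ run through the powers of two, and let $x_i=(i-1)/n$. Suppose that all blocks have the same length $L=L(n)\le n$, except for at most one shorter block per level.*

*If (6) fails, then (5) fails in case (i) for $f_0=\psi_{00}$ and $\lambda_n=n^{-s/(2s+1)}$. If (7) fails, then (5) fails in case (ii) for $f_0=0$ and some deterministic sequence $\lambda_n$.*

For example, take $s=p=q=\mu=2$, blocks of length one and $\lambda_n=n^{-2/5}$. Then $r_n=n^{-2/5}$ for both of these functions, while the error is at least a constant times $n^{-3/8}$ with probability tending to one.

The step of AAP that fails is the use of Besov entropy for a set of functions of bounded penalty. The function $2^{-\mu j/2}\psi_{j0}$ has penalty one, but its Besov seminorm is $2^{j(s+1/2-1/p-\mu/2)}\ge2^{j/2}$.

### 3.2 A finite-sample bound

Parts (a) and (b) come from one inequality. Define

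$$
K_\lambda=\big\{u\in\mathbb R^n:\ \langle u,1\rangle_n=0,\ \ |\langle u,\psi_{jk}\rangle_n|\le\lambda^2w_j/2\ \text{ for all }j\le J\text{ and all }k\big\}
$$

and $d(\lambda)=\min_{u\in K_\lambda}\|\epsilon-u\|_n$. The function $d$ is nonincreasing, and $d(\lambda)\le\|\epsilon\|_n$.

**Proposition 3.1** *For every realization of the noise and every $\lambda>0$,*

$$
\|\hat f-f_0\|_n\le\|f_J-f_0\|_n+\lambda\sqrt{2R_J(f_0)}+2d(\lambda). \tag{8}
$$

*If $\kappa>1$ and $L_j\le\Lambda2^{(\mu-\kappa)j}$ for all $j\le J$, then for every fixed $\lambda>0$,*

$$
E\,d^2(\lambda)\le\frac Cn\Big\{1+\Big(\frac{\Lambda}{n\lambda^4}\Big)^{1/\kappa}\Big\}, \tag{9}
$$

*where $C$ depends only on $A$, $\sigma$ and $\kappa$.*

## 4 Comments and discussion

The design enters Proposition 3.1 only through (1). Its proof needs no approximation theory, and its probabilistic tools are the Itô isometry and Chebyshev's inequality. The Gaussian Poincaré inequality is used once later on, only to allow a data-dependent $\lambda_n$ in case (ii).

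The proposition also gives a rate when (6) fails. For bounded blocks and any $\mu>1$, take $\kappa=\mu$ and $\lambda^2=n^{-(\mu+1)/(\mu+2)}$. If $R_J(f_0)$ is bounded, then

$$
E\|\hat f-f_0\|_n^2\le Cn^{-(\mu+1)/(\mu+2)}.
$$

The smoothness index in this rate is that of the penalty, $(\mu+1)/2$.

No upper restriction on $\mu$ is needed here. For $s>1$ we may therefore choose $\mu=2s-1$. If $q=1$, Hölder's inequality then gives $R_J\le1$ on $\mathcal B$. The rate $n^{-2s/(2s+1)}$ sought by AAP is thus attained in expectation, uniformly over this ball and over all designs.

## Appendix

### Distance to an intersection of slabs

**Lemma A.1** *Let $K=\{u\in\mathbb R^n:|a_\nu^Tu|\le b_\nu,\ \nu=1,\dots,N\}$, where $a_\nu\in\mathbb R^n$ and $b_\nu\ge0$. If $\epsilon\sim N(0,\sigma^2I)$, then*

$$
E\min_{u\in K}|\epsilon-u|^2\le\sigma^2\sum_{\nu=1}^N\min\Big\{1,\frac{\sigma^2|a_\nu|^2}{b_\nu^2}\Big\},
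$$

*where a term with $b_\nu=0$ is read as $1$.*

Bounds of this kind can also be derived from Šidák's inequality and Gaussian concentration, as in Rothvoss (2017). The walk of Lovett and Meka (2015) gives a direct proof.

PROOF. Let $Z_t$ be a Brownian motion in $\mathbb R^n$ with covariance $\sigma^2tI$, so that $Z_1$ has the law of $\epsilon$. Define

$$
U_t=\int_0^t(I-\Pi_r)\,dZ_r,
$$

where $\Pi_t$ is the orthogonal projection onto the span of $\{a_\nu:\nu\in S_t\}$, and $S_t=\{\nu:|a_\nu^TU_t|=b_\nu\}$ is the set of tight constraints. The process is built in at most $N+1$ stages, by holding the projection fixed until a new constraint becomes tight. A tight constraint stays tight, since $a_\nu^T(I-\Pi_t)=0$ for $\nu\in S_t$. Thus $S_t$ increases, and by continuity $U_t$ never leaves $K$.

The Itô isometry gives

$$
E|Z_1-U_1|^2=\sigma^2E\int_0^1\operatorname{rank}(\Pi_t)\,dt\le\sigma^2\sum_\nu P(\nu\in S_1)
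$$

and

$$
E(a_\nu^TU_1)^2=\sigma^2E\int_0^1|(I-\Pi_t)a_\nu|^2\,dt\le\sigma^2|a_\nu|^2.
$$

By Chebyshev's inequality, $P(\nu\in S_1)\le\min\{1,\sigma^2|a_\nu|^2/b_\nu^2\}$. ∎

### Proofs

PROOF OF PROPOSITION 3.1. For any $u\in\mathbb R^n$, put $e=\|\hat f-f_0\|_n$, $a=\|f_J-f_0\|_n$, $d=\|\epsilon-u\|_n$ and

$$
\Delta=2\langle u,\hat f-f_J\rangle_n+\lambda^2\{R_J(f_0)-R_J(\hat f)\}.
$$

Since $R_J(f_J)=R_J(f_0)$, comparing the values of (4) at $\hat f$ and $f_J$ gives

$$
e^2\le a^2+2\langle\epsilon-u,\hat f-f_J\rangle_n+\Delta\le a^2+2d(e+a)+\Delta .
$$

This says that $(e-d)^2\le(a+d)^2+\Delta$, whence

$$
e\le a+2d+\sqrt{\max(\Delta,0)}. \tag{10}
$$

If $u\in K_\lambda$, then (3) gives $2\langle u,\hat f-f_J\rangle_n\le\lambda^2R_J(\hat f-f_J)$, so $\Delta\le2\lambda^2R_J(f_0)$. This proves (8).

Now apply Lemma A.1 to $K_\lambda$ and use (1). With $z=4A^2\sigma^2\Lambda/(n\lambda^4)$,

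$$
\frac n{\sigma^2}E\,d^2(\lambda)\le1+\sum_{j\le J}\sum_k\min\Big\{1,\frac{4\sigma^2\|\psi_{jk}\|_n^2}{n\lambda^4w_j^2}\Big\}\le1+\sum_{j\ge0}\min\{2^j,\,z2^{(1-\kappa)j}\}.
$$

Splitting the last sum at $2^j=z^{1/\kappa}$ leaves two geometric series, each at most $Cz^{1/\kappa}$. This proves (9). ∎

PROOF OF THEOREM 3.1. In case (i), write $R=R_J(f_0)$. Some wavelet coefficient of $f_0$ is nonzero, so $R$ is bounded away from zero for large $n$. Put

$$
\lambda_*=n^{-(2-\rho)/4}R^{-(1-\rho)/2},\qquad D=(nR^2)^{1/(2s+1)} .
$$

Then $\lambda_*^2R=D/n$, and $\lambda_*/\lambda_n=O_P(1)$ by hypothesis. Hence

$$
n\lambda_*^4=D^{1-2s},\qquad n^{1/(2s+1)}=O(D),\qquad\sqrt{D/n}=O_P(r_n). \tag{11}
$$

In both cases, therefore, $n^{-1/2}=O_P(r_n)$. By (2) and (8),

$$
\|\hat f-f_0\|_n\le O_P(r_n)+2d(\lambda_n). \tag{12}
$$

*Part (a).* Multiply (12) by $n^{-1/2}$ and use $d(\lambda_n)\le\|\epsilon\|_n=O_P(1)$.

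*Part (b), case (i).* Condition (6) forces $\mu+1-2s\ge0$, so by (11) we may take $\kappa=\mu$ and $\Lambda=CD^{\mu+1-2s}$ in (9). For each fixed $c>0$ this gives $E\,d^2(c\lambda_*)=O(D/n)$. The event $\{\lambda_n\ge c\lambda_*\}$ has probability as close to one as we wish when $c$ is small, and on it $d(\lambda_n)\le d(c\lambda_*)$. Thus $d(\lambda_n)=O_P(\sqrt{D/n})=O_P(r_n)$.

*Part (b), case (ii).* By (7) we may take $\kappa=3$ and $\Lambda=C$ in (9). This gives

$$
E\,d^2(\lambda)\le Cr^2(\lambda),\qquad r(\lambda)=\max\{(n\lambda)^{-2/3},n^{-1/2}\},
$$

which settles the case of deterministic $\lambda_n$.

For random $\lambda_n$ we use the Gaussian Poincaré inequality: $\operatorname{Var}F(\epsilon)\le\sigma^2$ whenever $F$ is 1-Lipschitz for the Euclidean norm (Boucheron, Lugosi and Massart (2013), Section 3.7). For $k\ge0$, define $t_k$ by $(nt_k)^{-2/3}=2^kn^{-1/2}$, and put $\xi_k=2^{-k}\sqrt n\,d(t_k)$. Then $E\xi_k\le C$. Also $\operatorname{Var}\xi_k\le4^{-k}\sigma^2$, since the distance to a set is 1-Lipschitz. Hence

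$$
E\sup_k\xi_k\le C+\sum_kE|\xi_k-E\xi_k|\le C+2\sigma.
$$

For any $\lambda>0$, the least $k$ with $t_k\le\lambda$ satisfies $2^kn^{-1/2}\le2r(\lambda)$. So $d(\lambda)\le2r(\lambda)\sup_k\xi_k$ for all $\lambda$ simultaneously, which completes (b).

*Part (c).* Since $f_J\in\mathcal B$, inequality (10) also holds for the constrained minimizer. Put $g=\hat f-f_J$ and $\delta_n=n^{-s/(2s+1)}$. By (2), (10) and (11), it suffices to find $u$ such that $\|\epsilon-u\|_n^2$ and $|\langle u,g\rangle_n|$ are both $O_P(\delta_n^2)$.

Let $\ell=\lfloor J/(2s+1)\rfloor$, so that $2^\ell/n$ and $n^{-1/2}2^{-\ell(s-1/2)}$ are both of order $\delta_n^2$. By Hölder's inequality, the coefficients $\gamma_j$ of $g$ satisfy $\|\gamma_j\|_v\le2\cdot2^{-j(s+1/2-1/v)}$ for $1\le v\le p$.

If $s>1$, let $u$ be the point nearest to $\epsilon$ that is orthogonal to $\mathcal H_\ell$ for $\langle\cdot,\cdot\rangle_n$ and satisfies $|\langle u,\psi_{jk}\rangle_n|\le n^{-1/2}2^{s(j-\ell)/2}$ for $\ell<j\le J$ and all $k$. Lemma A.1 and (1) give

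$$
E\|\epsilon-u\|_n^2\le\frac Cn\Big(2^\ell+\sum_{j>\ell}2^{j-s(j-\ell)}\Big)\le C\delta_n^2 .
$$

Taking $v=1$,

$$
|\langle u,g\rangle_n|\le2n^{-1/2}\sum_{j>\ell}2^{s(j-\ell)/2-j(s-1/2)}\le C\delta_n^2.
$$

If $s\le1$, the condition on $\mu$ gives $p>2$ and $s>1/2$. Let $u$ be the residual from the least squares regression of $\epsilon$ on $\mathcal H_\ell$. Then $E\|\epsilon-u\|_n^2\le\sigma^22^{\ell+1}/n$ and $E\langle u,\psi_{jk}\rangle_n^2\le\sigma^2\|\psi_{jk}\|_n^2/n$. Taking $v=2$ and using (1),

$$
E|\langle u,g\rangle_n|\le2\sum_{j>\ell}2^{-js}\Big(\sum_kE\langle u,\psi_{jk}\rangle_n^2\Big)^{1/2}\le Cn^{-1/2}\sum_{j>\ell}2^{-j(s-1/2)}\le C\delta_n^2 .\qquad∎
$$

PROOF OF THEOREM 3.2. Here $L_j=\min(L,2^j)$ and $M_j\le2^{j+1}/L_j$. Let $W_j$ be the span of the wavelets at level $j$.

We first compare norms on $W_j$. Put $\eta=2^{j-J}$ and $c_l(\eta)=\eta\sum_{i\in\mathbb Z}\psi(i\eta)\psi(i\eta-l)$. Unfolding the periodization shows that

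$$
G_{kk'}:=\langle\psi_{jk},\psi_{jk'}\rangle_n=\sum_{l\equiv k'-k\ (\mathrm{mod}\ 2^j)}c_l(\eta).
$$

The $c_l(\eta)$ vanish outside a fixed finite set of $l$. They are Riemann sums converging to $\mathbf 1_{\{l=0\}}$ as $\eta\to0$. The operator norm of the symmetric matrix $G-I$ is at most $\sum_l|c_l(\eta)-\mathbf 1_{\{l=0\}}|$. Hence there is $j_0$, depending only on $\psi$, such that $\|g\|_{L_2}\le2\|g\|_n$ for all $g\in W_j$ and $j\le J-j_0$.

For such $j$, let $g\in W_j$ be the least squares fit to $\epsilon$. Then $\langle\epsilon,g\rangle_n=\|g\|_n^2$, and $n\|g\|_n^2/\sigma^2$ is chi-squared with $2^j$ degrees of freedom. Comparing (4) at $\hat f$ and $\hat f+tg$, and letting $t\downarrow0$, gives

$$
2\langle y-\hat f,g\rangle_n\le\lambda^2R_J(g)\le\lambda^2\sqrt{\Gamma_jM_j}\,\|g\|_{L_2}\le2\lambda^2\sqrt{\Gamma_jM_j}\,\|g\|_n .
$$

The left side is at least $2\|g\|_n(\|g\|_n-\|\hat f-f_0\|_n)$. Therefore $\|\hat f-f_0\|_n\ge\|g\|_n-\lambda^2\sqrt{\Gamma_jM_j}$. Along any sequence with $j\to\infty$ and $j\le J-j_0$, it follows that

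$$
n\lambda_n^4\Gamma_j/L_j\to0\quad\Longrightarrow\quad\|\hat f-f_0\|_n\ge(\sigma-o_P(1))\sqrt{2^j/n}. \tag{13}
$$

The example after Theorem 3.2 is obtained with $j=\lfloor J/4\rfloor$.

Suppose that (6) fails, and pass to a subsequence on which $n^{(\mu+1-2s)/(2s+1)}=o(L)$. The function $f_0=\psi_{00}$ lies in $\mathcal B$ and has $R_J(f_0)=1$. Thus $\lambda_n=n^{-s/(2s+1)}$ is admissible in case (i), and $r_n=\lambda_n$. Fix an integer $h\ge0$ and take $j=\lfloor J/(2s+1)\rfloor+h$. Then $n\lambda_n^4\Gamma_j$ is of order $n^{(\mu+1-2s)/(2s+1)}$. This is $o(L)$, and it is $o(2^j)$ because $\mu<2s$. By (13),

$$
\|\hat f-f_0\|_n/r_n\ge2^{(h-1)/2}(\sigma-o_P(1)).
$$

Since $h$ is arbitrary, (5) fails.

Suppose that (7) fails. Along a subsequence there are then levels $j\le J$ with $\omega:=L_j2^{(3-\mu)j}\to\infty$. Necessarily $j\to\infty$, since $L_j\le2^j$. Replacing $j$ by $j-j_0$ changes $\omega$ by a bounded factor, so we may assume $j\le J-j_0$. Choose $\lambda_n$ with $n\lambda_n^4=\omega^{1/2}2^{-3j}$. Then $n\lambda_n^4\Gamma_j/L_j=\omega^{-1/2}\to0$, whereas

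$$
r_n=n^{-1/2}\max\{1,\omega^{-1/12}2^{j/2}\}=o\big(\sqrt{2^j/n}\big).
$$

By (13), the bound (5) fails. ∎
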